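\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Mini-Batch Risk Mappings and the Cost of Unbiased Risk Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the law invariant coherent transition risk mappings that can be estimated without bias from $N$ simulated transitions. Mini-batch mappings were designed to have this property. We ask whether there are others, and how many transitions it takes to make their estimates usable. For $N\le 3$ there are no others. For $N=4$ there is one that is not a mini-batch mapping of any batch size. For every $N$, each such mapping is an affine combination of its own mini-batch versions. Our main result is that the worst-case batch size needed for an unbiased estimate with bounded variance has the exact order $N^3/\ln^2 N$. For batch sizes $M$ below this order, the worst-case variance of the best unbiased estimate is $\exp\Theta(\sqrt{N^3/M})$. If bias is allowed, batches of order $N^2$ are necessary and sufficient.
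\end{abstract}

\section{Introduction}

Consider a Markov decision process with a finite state space $\Xc$, finite control sets $U(i)$, transition probabilities $P_i(u)$, costs $c(i,u)\in[0,1]$, and a discount factor $\alpha\in(0,1)$. Under a Markov risk measure \cite{Rus10}, its optimal value function solves the equation
\begin{equation}\label{DP}
v^*(i)=\min_{u\in U(i)}\big\{c(i,u)+\alpha\,\sigma\big(P_i(u),v^*\big)\big\},\quad i\in\Xc,
\end{equation}
in which a \emph{transition risk mapping} $\sigma(P,v)$ takes the place of the expected value. The temporal difference method of \cite{KR} and the least-squares method of \cite{RY} both require unbiased estimates of $\sigma(P,v)$ from a few simulated successor states. Ruszczy\'nski and Yang \cite{RY} obtain them by using \emph{mini-batch mappings}: a base mapping is applied to the empirical distribution of $N$ successors, and the expected result is taken as the definition of risk. This construction is studied in the static setting in \cite{DR}, and it underlies the $Q$-learning methods of \cite{RZ,PR}.

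We ask the converse question. \emph{If a coherent mapping has an unbiased estimate from $N$ successors, must it be a mini-batch mapping? If not, can it still be used for learning?} The second part matters because a mini-batch estimate always lies within the range of the observed values, while a general unbiased estimate may be very far outside it.

The first answer is yes for $N\le3$ and no for $N\ge4$. The second is that unbiased estimates with bounded variance become available, in the worst case, at batch size of order $N^3/\ln^2N$, and not earlier. The biased plug-in estimate needs only order $N^2$, which is also sharp. Exact unbiasedness therefore costs a factor of order $N/\ln^2N$ in the batch size.

The functionals that have unbiased estimates were described by Halmos \cite{Halmos}, and their best estimates are the U-statistics of Hoeffding \cite{Hoeffding}. For $M$ observations, this theory and the polarization formula bound the variance by $\e^{O(N)}/M$, which calls for an exponentially large batch. Estimates that satisfy the coherence axioms themselves are characterized in \cite{ACJP}, and their consistency across sample sizes in \cite{Kania}. The error of plug-in risk estimates is analyzed in \cite{LCDS,BT,Kania}. The unbiasedness of \cite{PS} is a different notion, concerning the risk of the secured position. We are not aware of an earlier treatment of either question above.

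Our upper bound uses extrapolation in the reciprocal of the batch size, that is, the generalized jackknife \cite{SGO}. The cubic scale in such an extrapolation appears in the work of Zhandry \cite{Zhandry} on quantum query complexity. It is also related to the representation of exchangeable laws by signed mixtures; see \cite{Janson} and the references therein. We prove the version we need, but regard it as a tool. The main work is the lower bound. It concerns the variance, and not just the largest value of the estimate, and it must be attained by a mapping that is coherent and law invariant.

In section \ref{s:prelim}, we define the two classes of mappings to be compared. In section \ref{s:rep}, we determine when they coincide and prove the affine representation. Section \ref{s:var} contains the results on biased and unbiased estimation and their consequences for policy evaluation. In section \ref{s:hard}, we construct the mapping that gives the lower bound.

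\section{Transition Risk Mappings and Their Estimates}
\label{s:prelim}

By a \emph{risk mapping} we mean a real function $\sigma(P,v)$, defined for every finite set $\Xc$, every probability vector $P\in\Pc(\Xc)$, and every $v\in\Rb^{\Xc}$, with the following properties.
\begin{description}\setlength{\itemsep}{0pt}
\item[Convexity:] $\sigma(P,\cdot)$ is convex;
\item[Monotonicity:] $v\le w$ implies $\sigma(P,v)\le\sigma(P,w)$;
\item[Translation equivariance:] $\sigma(P,v+\beta\1)=\sigma(P,v)+\beta$ for $\beta\in\Rb$;
\item[Positive homogeneity:] $\sigma(P,\beta v)=\beta\sigma(P,v)$ for $\beta\ge0$;
\item[Law invariance:] $\sigma(P,v)$ depends only on the distribution of $v$ under $P$.
\end{description}
The first four are the axioms of coherence \cite{ADEH}. For $x\in\Rb^L$, we write $\sigma[x]$ for the risk of $x$ under the uniform measure, and $x_{[1]}\ge\dots\ge x_{[L]}$ for its ordered components. The letters $c$ and $C$, without arguments, denote positive absolute constants that may change from line to line.

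We use a standard consequence of the dual representation (see \cite{ACJP} or \cite[Lem.~2.5]{Kania}). Every symmetric function $h:\Rb^L\to\Rb$ satisfying the axioms of coherence has the form
\begin{equation}\label{dual}
h(x)=\max_{\mu\in A}\sum_{k=1}^L\mu_kx_{[k]},
\end{equation}
where $A$ is a compact set of probability vectors with $\mu_1\ge\dots\ge\mu_L$.

Let $j^1,\dots,j^M$ be independent successors drawn from $P$, and let $X_m=v(j^m)$. The \emph{mini-batch version} of $\sigma$ is
\[
\sigma^{(M)}(P,v)=\Eb\,\sigma[X_1,\dots,X_M].
\]
It is again a risk mapping \cite[Lem.~3.1]{RY}. We denote by $\Bc_M$ the convex set of all mappings obtained in this way.

An \emph{estimate from $M$ successors} may depend on $j^1,\dots,j^M$, on the whole vector $v$, and on independent randomization, but not on $P$. It is \emph{unbiased} if its mean is $\sigma(P,v)$ for all $P$ and $v$. We denote by $\Ec_N$ the set of risk mappings having an unbiased estimate from $N$ successors. By construction, $\Bc_N\subset\Ec_N$. The following lemma is Halmos's theorem \cite{Halmos} in our setting.

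\begin{lemma}\label{l:halmos}
A risk mapping belongs to $\Ec_N$ if and only if $\sigma(\cdot,v)$ is a polynomial of degree at most $N$ for every $v$. In this case, for each $M\ge N$, the only symmetric nonrandomized unbiased estimate from $M$ successors is $\varPsi_M(X_1,\dots,X_M)$, where
\begin{equation}\label{polar}
\varPsi_M(x)=\frac1{M!}\sum_{\emptyset\ne S\subset\{1,\dots,M\}}(-1)^{M-|S|}\,|S|^M\,\sigma\big[(x_m)_{m\in S}\big].
\end{equation}
At every $P$, it has the least variance among all unbiased estimates from $M$ successors.
\end{lemma}
\begin{proof}
The mean of an estimate from $N$ successors is a polynomial in $P$ of degree at most $N$. Conversely, such a polynomial agrees on the simplex with a unique homogeneous polynomial of degree $M$, which is the diagonal of a unique symmetric $M$-linear form. The values of this form at the unit masses are the values of the estimate, and \eqref{polar} is the polarization formula. The conditional mean of any unbiased estimate, given the unordered sample, is symmetric and unbiased. It therefore equals $\varPsi_M$, which proves the last claim.
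\end{proof}

By \eqref{polar}, the function $\varPsi_M$ is continuous and positively homogeneous. It is also translation equivariant, because the coefficients in \eqref{polar} sum to $\varPsi_M(\1)=1$.

\begin{lemma}\label{l:convex}
A mapping $\sigma\in\Ec_M$ belongs to $\Bc_M$ if and only if $\varPsi_M$ is convex. Consequently, $\Bc_k\subset\Bc_M$ for $k\le M$.
\end{lemma}
\begin{proof}
Necessity follows from the uniqueness in Lemma \ref{l:halmos}. Suppose $\varPsi_M$ is convex. A cost equal to $-1$ with probability $s$, and to $0$ otherwise, has risk $Ms\,\varPsi_M(-1,0,\dots,0)+O(s^2)\le0$. Hence $\varPsi_M(-1,0,\dots,0)\le0$, and symmetry and subadditivity show that $\varPsi_M$ is monotone. Thus $\varPsi_M$ has the form \eqref{dual}. Each sum in \eqref{dual} is a mixture of Average Values at Risk at the levels $k/M$, evaluated at the empirical measure. The maximum of these mixtures is a base mapping whose mini-batch version is $\sigma$.

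If $\sigma\in\Bc_k$, then $\varPsi_M$ is the average of the convex function $\varPsi_k$ over all subsamples of size $k$. This gives the last claim.
\end{proof}

\section{Mini-Batch Representations}
\label{s:rep}

\subsection{Small Batches}

Coherence of a mapping passes to its estimate for batches of up to three successors, and no further.

\begin{theorem}\label{t:small}
For $N\le3$ we have $\Ec_N=\Bc_N$. The mean of the largest and the third largest of four independent observations,
\begin{equation}\label{four}
\sigma(P,v)=\tfrac12\,\Eb\big[X_{[1]}+X_{[3]}\big],
\end{equation}
is a risk mapping that belongs to $\Ec_4$ and to none of the sets $\Bc_M$.
\end{theorem}
\begin{proof}
The functions $\varPsi_1(x)=x$ and $\varPsi_2(x,y)=2\sigma[x,y]-(x+y)/2$ are convex. Let $\sigma\in\Ec_3$. A cost with the values $x,y,z$ and the probabilities $s,s,1-2s$ has risk
\begin{equation}\label{three}
6s^2(1-2s)\varPsi_3(x,y,z)+3s^3\big[\varPsi_3(x,x,y)+\varPsi_3(x,y,y)\big]+\cdots,
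\end{equation}
where each omitted term involves only $(x,z)$ or only $(y,z)$. Consider an open convex cone on which $x-z$ and $y-z$ have fixed nonzero signs. By positive homogeneity and translation equivariance, the omitted terms are linear there. The sum of the displayed terms is therefore convex on the cone. Dividing by $6s^2$ and letting $s\downarrow0$, we see that $\varPsi_3$ is convex on it.

Every point outside the diagonal $\{x=y=z\}$ has a coordinate that differs from the other two. By symmetry, $\varPsi_3$ is locally convex outside the diagonal, and thus convex on every segment that avoids it. Such segments are dense among all segments in $\Rb^3$. By continuity $\varPsi_3$ is convex, and Lemma \ref{l:convex} applies.

For $v\ge0$, the mapping \eqref{four} equals $\int_0^\infty g\big(P\{v>t\}\big)\,dt$, where
\[
g(s)=s+\tfrac18\big[1-(2s-1)^4\big],\qquad g'(s)=1-(2s-1)^3,\qquad g''(s)=-6(2s-1)^2 .
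\]
The function $g$ is concave and increases from $0$ to $1$ on $[0,1]$. So \eqref{four} is a spectral risk measure, and it is coherent. Suppose it belongs to $\Bc_M$, where we may take $M\ge4$. Averaging over the subsamples of size four shows that $\varPsi_M(x)=\sum_k\mu_kx_{[k]}$ for some weights $\mu_k$. Convexity forces $\mu_1\ge\dots\ge\mu_M$. On the other hand,
\[
g(s)=\sum_{k=1}^M(\mu_1+\dots+\mu_k)\binom Mks^k(1-s)^{M-k},
\]
and hence
\[
0=g''(1/2)=M(M-1)\,2^{2-M}\sum_{k=0}^{M-2}\binom{M-2}{k}(\mu_{k+2}-\mu_{k+1}).
\]
All weights must then be equal, and $g$ must be linear, a contradiction.
\end{proof}

The last step is the classical obstruction to nonnegative Bernstein coefficients for a polynomial with an interior zero.

\subsection{Affine Combinations}

We now show that mini-batch mappings generate all of $\Ec_N$ if negative coefficients are allowed. The size of the coefficients is controlled by an extrapolation formula. Its proof combines the extremal property of symmetric multi-affine functions \cite{Keilson} with a comparison to a Chebyshev rational function \cite{BE}.

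\begin{lemma}\label{l:extra}
For $M\ge N$, numbers $w_1,\dots,w_M$ exist such that $q(0)=\sum_{k=1}^Mw_k\,q(1/k)$ for all polynomials $q$ of degree less than $N$, and
\[
\sum_{k=1}^M|w_k|\le\cosh\big(2\sqrt{N^3/M}\big).
\]
\end{lemma}
\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$. By the Hahn--Banach theorem, it suffices to bound $|q(0)|$ under the assumption that $|q(1/k)|\le1$ for $k=1,\dots,M$. Write $q(x)=\sum_{r=1}^Na_r\prod_{m=1}^{r-1}(1-mx)$. On the unit simplex of $\Rb^M$ define
\[
W(p)=\sum_{r=1}^Na_r\,r!\,E_r(p),
\]
where $E_r$ is the $r$-th elementary symmetric polynomial. If $p$ is uniform on $k$ coordinates, then $W(p)=q(1/k)$.

Take a maximizer of $W$ with the smallest support. When two of its positive coordinates $p_1,p_2$ vary with a fixed sum, $W$ is an affine function of $p_1p_2$. Its slope is positive, since otherwise we could merge the two coordinates without decreasing $W$. Hence $p_1=p_2$, and the maximizer is uniform on its support. The same applies to $-W$, so $|W|\le1$ on the simplex.

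The mean of $W$ under the Dirichlet distribution with all parameters equal to $1/z$ is
\[
f(z)=\sum_{r=1}^Na_r\prod_{m=1}^{r-1}\frac{M-m}{M+mz}.
\]
Thus $|f|\le1$ on $[0,\infty]$, while $f(-1)=q(0)$. Both $f$ and
\[
T(z)=\cos\Big(2\sum_{m=1}^{N-1}\arctan\sqrt{mz/M}\Big)
\]
are rational functions with the denominator $\prod_{m=1}^{N-1}(M+mz)$ and numerators of degree less than $N$. The function $T$ alternates between $1$ and $-1$ at $N$ points of $[0,\infty]$. If $|f(-1)|>T(-1)$, then the nonzero function $T-fT(-1)/f(-1)$ has $N-1$ positive zeros and another zero at $-1$, which is impossible. Therefore
\[
|q(0)|\le T(-1)=\cosh\Big(2\sum_{m=1}^{N-1}\artanh\sqrt{m/M}\Big).
\]
By convexity, $\artanh\sqrt{m/M}\le\sqrt{N/M}\,\artanh\sqrt{m/N}$. Since $\int_0^1\artanh\sqrt x\,dx=1$, the last sum is at most $\sqrt{N^3/M}$.
\end{proof}

\begin{theorem}\label{t:affine}
Let $\sigma\in\Ec_N$ and $M\ge N$. With the weights of Lemma \ref{l:extra}, which do not depend on $\sigma$,
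\begin{equation}\label{affine}
\sigma=\sum_{k=1}^Mw_k\,\sigma^{(k)}.
\end{equation}
In particular, $\sigma=(1+\delta)\sigma_+-\delta\sigma_-$ with $\sigma_\pm\in\Bc_M$ and $0\le\delta\le\sinh^2\sqrt{N^3/M}$. The set $\Ec_N$ consists exactly of the risk mappings in the affine hull of $\Bc_N$.
\end{theorem}
\begin{proof}
Unbiasedness at the empirical measure gives
\[
\sigma[X_1,\dots,X_k]=k^{-N}\sum_{m_1,\dots,m_N=1}^k\varPsi_N(X_{m_1},\dots,X_{m_N}).
\]
The mean of a summand depends only on the partition of $\{1,\dots,N\}$ into groups of equal indices. With $x=1/k$, a partition into $b$ groups has the total weight $x^{N-b}\prod_{m=1}^{b-1}(1-mx)$. Hence $\sigma^{(k)}(P,v)=q(1/k)$ for a polynomial $q$ of degree less than $N$. At $x=0$ only the partition with $b=N$ contributes, so $q(0)=\sigma(P,v)$. This proves \eqref{affine}.

The weights sum to one. Grouping them by sign and using $\Bc_k\subset\Bc_M$, we obtain $\sigma_\pm$ with $1+2\delta=\sum_k|w_k|$. The last claim follows by taking $M=N$ and recalling Lemma \ref{l:halmos}.
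\end{proof}

\section{The Error of Risk Estimates}
\label{s:var}

By translation equivariance and positive homogeneity, we may normalize the values. Throughout this section, $0\le v\le1$.

\subsection{Biased Estimates}

We start with the mini-batch estimate $\sigma[X_1,\dots,X_M]$, now regarded as a biased estimate of the base mapping. It has the best possible worst-case rate on $\Ec_N$. The argument for the upper bound is of the type used for bounded dual densities in \cite{LCDS}; here the density bound comes from the degree.

\begin{theorem}\label{t:plugin}
For every $\sigma\in\Ec_N$, every $M\ge1$, and all $P$ and $v$,
\begin{equation}\label{plugin}
\Eb\big(\sigma[X_1,\dots,X_M]-\sigma(P,v)\big)^2\le N^2/M .
\end{equation}
For each $N\ge2$, there is $\sigma\in\Ec_N$ such that every estimate from $M$ successors has mean square error at least $c\min(1,N^2/M)$ for some $P$ and $v$.
\end{theorem}
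\begin{proof}
Markov's inequality \cite{BE} states that a polynomial $f$ of degree at most $N$ satisfies $\max_{[0,1]}|f'|\le2N^2\max_{[0,1]}|f|$. Let $g(s)$ be the risk of a cost equal to $1$ with probability $s$, and to $0$ otherwise. Applying the inequality to $g-1/2$, we get
\[
g(s)\le\min(1,N^2s)\le N\sqrt s .
\]
By continuity, we may assume that $P$ is rational. Then $P$ and all empirical measures of $M$ successors can be realized on $L$ equally likely points, for some $L$. Apply \eqref{dual} to $\sigma[\,\cdot\,]$ on $\Rb^L$. For $\mu\in A$, let $\gamma_\mu$ be the piecewise linear function with $\gamma_\mu(k/L)=\mu_1+\dots+\mu_k$, $k=0,\dots,L$. With $S(t)=P\{v>t\}$ we have
\[
\sigma(P,v)=\max_{\mu\in A}\int_0^1\gamma_\mu\big(S(t)\big)\,dt .
\]
The same formula, with the empirical tail function $\widehat S$, gives $\sigma[X_1,\dots,X_M]$.

Each $\gamma_\mu$ is concave and nondecreasing, vanishes at $0$, and is at most $g$ at the points $k/L$. For such a point $s>0$ and any $s'\in[0,1]$,
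\[
|\gamma_\mu(s')-\gamma_\mu(s)|\le\frac{\gamma_\mu(s)}s\,|s'-s|\le\frac{N}{\sqrt s}\,|s'-s| .
\]
The squared error is therefore at most $N^2\int_0^1(\widehat S-S)^2/S\,dt$, with the integrand equal to zero where $S=0$. Since $\Eb(\widehat S-S)^2\le S/M$, we obtain \eqref{plugin}.

For the lower bound, let $n=\lfloor(N+1)/3\rfloor$. Define a polynomial $\phi$ of degree $3n-3$ by $\phi(\sin^2\theta)=(\sin n\theta/\sin\theta)^6$. Then $0\le\phi(t)\le\min(n^6,t^{-3})$ on $[0,1]$, and $\phi(t)\ge(2n/\pi)^6$ for $t\le n^{-2}$. The function
\[
g(s)=\int_0^1\min(s,t)\,\phi(t)\,dt\Big/\int_0^1t\,\phi(t)\,dt
\]
is a concave polynomial of degree at most $N$, increasing from $0$ to $1$. It defines a spectral mapping in $\Ec_N$. The denominator is at most $3n^2/2$, so $g'\ge cn^2$ on $[0,1/(2n^2)]$.

Put $s_0=1/(4n^2)$ and $s_1=s_0+\min(s_0,\sqrt{s_0/M})$. The Bernoulli laws with these parameters have $\chi^2$-divergence at most $4/(3M)$, so the total variation distance between their $M$-th powers is bounded away from one. As $g(s_1)-g(s_0)\ge c\min(1,N/\sqrt M)$, the standard two-point argument completes the proof.
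\end{proof}

\subsection{Unbiased Estimates}

By Lemma \ref{l:halmos}, the worst-case variance of the best unbiased estimate from $M\ge N$ successors is
\[
V(N,M)=\sup_{\sigma\in\Ec_N}\ \sup_{P,\ 0\le v\le1}\ \Var\varPsi_M(X_1,\dots,X_M).
\]
The following theorem is our main result.

\begin{theorem}\label{t:main}
For all $M\ge N\ge2$,
\begin{equation}\label{upper}
V(N,M)\le\frac{N^2}{M}\cosh^2\big(2\sqrt{N^3/M}\big).
\end{equation}
If, in addition, $M\le N^3$, then
\begin{equation}\label{lower}
V(N,M)\ge cN^{-18}\exp\Big(\tfrac1{120}\sqrt{N^3/M}\Big).
\end{equation}
\end{theorem}
\begin{proof}[Proof of \eqref{upper}]
Let $h_k$ be the average of $\sigma[\,\cdot\,]$ over all subsamples of size $k$ of $(X_1,\dots,X_M)$. By \eqref{affine} and Lemma \ref{l:halmos},
\begin{equation}\label{jack}
\varPsi_M=\sum_{k=1}^Mw_kh_k .
\end{equation}
The variance of a U-statistic of order $k$ from $M$ observations is at most $k/M$ times the variance of its kernel \cite{Hoeffding}. By \eqref{plugin}, applied with batch size $k$, we get $\Var h_k\le(k/M)(N^2/k)=N^2/M$. The triangle inequality for standard deviations and Lemma \ref{l:extra} give \eqref{upper}.
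\end{proof}

The bound \eqref{lower} is proved in section \ref{s:hard}. Together, the two bounds locate the critical batch size.

\begin{corollary}\label{c:threshold}
An absolute constant $\kappa_0>0$ exists such that, for $N\ge2$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\textup{(i)}] If $N\le M\le\kappa_0N^3/\ln^2N$, then $c\sqrt{N^3/M}\le\ln V(N,M)\le C\sqrt{N^3/M}$;
\item[\textup{(ii)}] If $M\ge17N^3/\ln^2N$, then $V(N,M)\to0$ as $N\to\infty$;
\item[\textup{(iii)}] If $M\ge N^3$, then $cN^2/M\le V(N,M)\le CN^2/M$.
\end{itemize}
In particular, for each fixed $\varepsilon>0$, the least $M$ with $V(N,M)\le\varepsilon$ is $\Theta(N^3/\ln^2N)$ as $N\to\infty$.
\end{corollary}
\begin{proof}
In case (i), $\sqrt{N^3/M}\ge\kappa_0^{-1/2}\ln N$. For small $\kappa_0$, the exponential factors in Theorem \ref{t:main} dominate the powers of $N$. In case (ii), \eqref{upper} gives $V(N,M)\le N^{4/\sqrt{17}-1}\ln^2N$. Case (iii) follows from \eqref{upper} and the lower bound in Theorem \ref{t:plugin}.
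\end{proof}

\begin{remark}
If $\sigma=(1+\delta)\sigma_+-\delta\sigma_-$ with $\sigma_\pm\in\Bc_M$ and $\delta\ge0$, then $\varPsi_M$ takes values in $[-\delta,1+\delta]$, and its variance is at most $(\delta+1/2)^2$. Thus, in case \textup{(i)}, the order $\sqrt{N^3/M}$ of the exponent in Theorem \ref{t:affine} cannot be improved by any other choice of mini-batch mappings.
\end{remark}

\subsection{Consequences for Policy Evaluation}

There are two ways to use a mapping $\sigma\in\Ec_N$ in the methods of \cite{KR,RY}. The first is to replace it by $\sigma^{(M)}$. Let $v_M^*$ solve \eqref{DP} with this mapping. Both dynamic programming operators are $\alpha$-contractions in the maximum norm, and $0\le v^*\le1/(1-\alpha)$. Hence \eqref{plugin} yields
\[
\|v^*-v_M^*\|_\infty\le\frac{\alpha N}{(1-\alpha)^2\sqrt M}.
\]
The same bound holds for the value of every stationary policy.

The second way is to keep $\sigma$ and use the estimate \eqref{jack}. The error bound of \cite[Thm.~4.4]{RY} then involves the sub-Gaussian constant $R$ of the estimate. For values in $[0,1]$, the range of \eqref{jack} has length at most $\sum_k|w_k|$, so we may take $R=\frac12\cosh(2\sqrt{N^3/M})$. Conversely, $R^2$ is at least the variance. If $M\le N^{3-\varepsilon}$ with a fixed $\varepsilon>0$ and $N$ is large, then for some $\sigma\in\Ec_N$ every unbiased estimate has $R\ge\exp(cN^{\varepsilon/2})$.

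\section{A Risk Mapping That Is Hard to Estimate}
\label{s:hard}

The following heuristic guides the construction. In the coordinates $\sqrt{P_j}$, a bounded polynomial of degree $N$ can oscillate on the scale $1/N$. On about $N$ states, the empirical measure lies at a distance of about $\sqrt{N/M}$ from $P$. These scales meet at $M=N^3$. We first build a polynomial that has large mixed derivatives in very many directions at once, and then place it inside a coherent mapping.

\subsection{A Bounded Polynomial}

Fix integers $1\le r\le l$ and $n\ge1$. Let $d=2l$, let $\Delta$ be the unit simplex of $\Rb^d$, and put
\[
p(u)=\frac1d\,(1+u_1,\,1-u_1,\,\dots,\,1+u_l,\,1-u_l),\quad u\in[-1,1]^l,\qquad\bar p=p(0).
\]
The index $\tau$ runs over the subsets of $\{1,\dots,l\}$ with $r$ elements, and $u^\tau=\prod_{k\in\tau}u_k$.

\begin{lemma}\label{l:poly}
There is a polynomial $Q$ of degree at most $rn/2+7l$ such that $|Q|\le1$ on $\Delta$, $Q(\bar p)=0$, and the coefficients $b_\tau$ of the monomials $u^\tau$ in $Q(p(u))$ satisfy
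\begin{equation}\label{coef}
\sum_\tau b_\tau^2\ge\frac1{24\,l^2}\Big(\frac{n^2}{4\e}\Big)^r .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a form with random signs.} We follow the Kahane--Salem--Zygmund argument \cite{Kahane}. Let $B^2=24rl/r!$, and let $\xi_\tau=\pm1$ be independent fair signs. For $y$ in the Euclidean unit ball of $\Rb^l$ we have $\sum_\tau(y^\tau)^2\le1/r!$. By Hoeffding's tail inequality, $|\sum_\tau\xi_\tau y^\tau|$ exceeds $B/2$ with probability at most $2\e^{-3rl}$. The ball has a $1/(2r)$-net with at most $(1+4r)^l\le\e^{2rl}$ points. We can thus fix signs for which the bound $B/2$ holds on the whole net.

By Kellogg's inequality \cite{Kellogg}, the gradient of a form of degree $r$ is bounded on the ball by $r$ times the maximum modulus of the form. The maximum over the ball is therefore at most twice the maximum over the net. Hence
\[
f(y)=B^{-1}\sum_\tau\xi_\tau y^\tau\qquad\text{satisfies}\qquad|f(y)|\le\|y\|_2^r .
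\]

\emph{Step 2: a polynomial on a sphere.} For $a\in\Rb^d$ with $\sum_ia_i^2=d$, define
\[
t(a)=\frac1d\sum_{i=1}^da_i,\qquad y_k(a)=\frac{a_{2k-1}-a_{2k}}{\sqrt{2d}},\quad k=1,\dots,l .
\]
These are coordinates of the unit vector $a/\sqrt d$ in an orthonormal system, so $t^2+\|y\|_2^2\le1$. The Chebyshev polynomial $U_{n-1}(\cos\theta)=\sin n\theta/\sin\theta$ satisfies $\sqrt{1-t^2}\,|U_{n-1}(t)|\le1$ and $U_{n-1}(1)=n$. Consequently,
\[
F(a)=f\big(y(a)\big)\,U_{n-1}\big(t(a)\big)^r
\]
has degree $rn$, and $|F|\le1$ on the sphere.

\emph{Step 3: passage to the simplex.} Let $s(x)=(1+x)^2(2-x)/4$. Then $s(1)=1$ and $s(x)+s(-x)=1$. The sum $|s(x)|+|s(-x)|$ equals $1$ for $0\le x\le2$ and $(x^3-3x)/2$ for $x\ge2$. In both cases,
\begin{equation}\label{step}
|s(x)|+|s(-x)|\le\e^{(x-1)^2}.
\end{equation}
Define a polynomial of degree $7d$ by
\[
\varOmega(a)=\Big(\frac{1+t(a)}2\Big)^{4d}\prod_{i=1}^ds(a_i).
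\]
For $p\in\Delta$, let $a_i=\sqrt{dp_i}$ and set
\begin{equation}\label{Q}
Q(p)=\sum_{\varepsilon\in\{-1,1\}^d}F(\varepsilon a)\,\varOmega(\varepsilon a),
\end{equation}
where $\varepsilon a$ is the componentwise product. The sum is even in each $a_i$. It is thus a polynomial in $p$ of degree at most $(rn+7d)/2=rn/2+7l$.

Write $t=t(a)$. Since $a\ge0$, for every $\varepsilon$ we have
\[
0\le\frac{1+t(\varepsilon a)}2\le\frac{1+t}2\le\e^{-(1-t)/2}.
\]
Moreover, $\sum_i(a_i-1)^2=2d(1-t)$. Using \eqref{step}, we obtain
\[
|Q(p)|\le\e^{-2d(1-t)}\prod_{i=1}^d\big(|s(a_i)|+|s(-a_i)|\big)\le1 .
\]

\emph{Step 4: the coefficients.} Substitute $p=p(u)$ in \eqref{Q} and expand each term at $u=0$. A term with $\varepsilon\ne\1$ contains a factor $s(-\sqrt{1\pm u_k})$ for some $k$. As $s$ has a double zero at $-1$, its Taylor series is divisible by $u_k^2$. It contributes neither to $Q(\bar p)$ nor to any $b_\tau$.

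In the term with $\varepsilon=\1$, we have $y_k=u_k/\sqrt{4l}+O(u_k^3)$, and $t=\varOmega=1$ at $u=0$. This term equals $n^rf(u/\sqrt{4l})+O(\|u\|^{r+1})$. Hence $Q(\bar p)=0$ and
\[
\sum_\tau b_\tau^2=\binom lr\frac{r!}{24\,rl}\Big(\frac{n^2}{4l}\Big)^r .
\]
Since $r\le l$ and $\binom lr r!\ge(l!)^{r/l}\ge(l/\e)^r$, we get \eqref{coef}.
\end{proof}

\subsection{The Risk Mapping}

A law invariant mapping cannot see the names of the states. We recover them from the values, after normalizing location and scale by two additional observations. A strictly convex term then absorbs the curvature that this introduces. On a space of $d+2$ states, let
\[
P_u=\tfrac13\big(1,\,1,\,p(u)\big),\quad u\in[-1,1]^l.
\]

\begin{lemma}\label{l:embed}
Let $N\ge3$ and $d\le N$. Suppose $Q$ has degree at most $N-2$, $|Q|\le1$ on $\Delta$, and $Q(\bar p)=0$. Then there are $\sigma\in\Ec_N$, $v\in[0,1]^{d+2}$, and $\lambda\ge cN^{-8}$ such that
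\[
\sigma(P_u,v)-\lambda\,Q\big(p(u/3)\big)
\]
is a polynomial in $u$ of degree at most three.
\end{lemma}
\begin{proof}
\emph{Step 1: labels.} Put
\[
z_i=\frac1{2d}+\frac i{8d^2},\quad i=1,\dots,d,\qquad I=\Big(\frac1{2d},\frac3{4d}\Big).
\]
Fix a smooth function $\chi:\Rb\to[0,1]$ with support in $[-1,1]$ and $\chi(0)=1$. With $e_i$ denoting the unit vectors, define
\[
\ell(x)=\bar p+\sum_{i=1}^d\chi\big(16d^2(x-z_i)\big)(e_i-\bar p),\quad x\in\Rb.
\]
At most one summand is nonzero at each $x$. Thus $\ell(x)\in\Delta$, $\ell(z_i)=e_i$, and $\ell=\bar p$ outside $I$. Also, $\|\ell'\|_1\le CN^2$ and $\|\ell''\|_1\le CN^4$.

For any finite $\Xc$, any $P\in\Pc(\Xc)$, and $y\in\Rb^{\Xc}$, let
\[
G_P(y)=Q\Big(\sum_{j\in\Xc}P_j\,\ell(y_j)\Big).
\]
Markov's inequality on a segment gives $|DQ(p)[p'-p]|\le2N^2$ for $p,p'\in\Delta$. A vector $\zeta$ with zero sum is $\|\zeta\|_1/2$ times a difference of two points of $\Delta$. Hence $|DQ[\zeta]|\le2N^2\|\zeta\|_1$ on $\Delta$. Applying this twice, we get $|D^2Q[\zeta,\zeta]|\le4N^4\|\zeta\|_1^2$. By the chain rule and the Cauchy--Schwarz inequality, with some $K=CN^8\ge1$,
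\begin{equation}\label{derivs}
\big|DG_P(y)[h]\big|\le K\sum_{j:\,y_j\in I}P_j|h_j|,\qquad
\big|D^2G_P(y)[h,h]\big|\le K\sum_{j:\,y_j\in I}P_jh_j^2 .
\end{equation}

\emph{Step 2: a sublinear function.} Let $\eta=1/(3K)$. For $s\in\Rb$ and $y\in\Rb^{\Xc}$ define
\[
H_P(s,y)=\sum_{j\in\Xc}P_j\sqrt{s^2+y_j^2}+
\begin{cases}\eta s\big(1+G_P(y/s)\big)&\text{if }s>0,\\0&\text{if }s\le0.\end{cases}
\]
This function is continuous and positively homogeneous. The second derivative of $\sqrt{1+x^2}$ is positive everywhere and exceeds $1/3$ on $I$. By \eqref{derivs}, $H_P(1,\cdot)$ is convex. Its perspective $H_P$ is therefore convex on $\{s>0\}$, and $H_P$ is evidently convex on $\{s\le0\}$.

The first summand of $H_P$ is convex everywhere, while the second is nonnegative and vanishes at $s=0$. So, along any line crossing $\{s=0\}$, the right derivative at the crossing is at least the left derivative. It follows that $H_P$ is convex.

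By \eqref{derivs}, the partial derivatives of the second summand are bounded in modulus by $\eta(2+K)\le1$ for $s$, and by $\eta KP_j\le P_j$ for $y_j$. Consequently,
\begin{equation}\label{lip}
|H_P(s,y)-H_P(s',y')|\le2|s-s'|+2\sum_{j\in\Xc}P_j|y_j-y_j'| .
\end{equation}

\emph{Step 3: the mapping.} Define
\begin{equation}\label{hard}
\sigma(P,v)=\sum_{j\in\Xc}P_jv_j+\frac18\sum_{a,b\in\Xc}P_aP_b\,H_P\big(v_b-v_a,\;v-v_a\1\big).
\end{equation}
It is convex, positively homogeneous, translation equivariant, and law invariant. By \eqref{lip}, adding $h$ to $v$ changes the double sum by at most $8\sum_jP_j|h_j|$, so $\sigma$ is monotone. Its degree in $P$ is at most $N$. Thus $\sigma\in\Ec_N$.

\emph{Step 4: evaluation.} Take $v=(0,1,z_1,\dots,z_d)$ and $P=P_u$. For the pair $(v_a,v_b)=(0,1)$, the argument of $Q$ in \eqref{hard} is $\frac23\bar p+\frac13p(u)=p(u/3)$. For every other pair with $v_a<v_b$, all the ratios $(v_j-v_a)/(v_b-v_a)$ lie outside $I$:
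\begin{itemize}\setlength{\itemsep}{0pt}
\item for a pair $(0,z_i)$, each ratio is $0$ or at least $4/5$;
\item for a pair $(z_i,1)$, each ratio is $1$ or less than $1/(2d)$;
\item for a pair $(z_i,z_k)$, each ratio is nonpositive or at least $1/d$.
\end{itemize}
For these pairs, $G_P=Q(\bar p)=0$. All terms of \eqref{hard} that do not involve $Q$ have degree at most three in $P$. The assertion follows with $\lambda=\eta/72$.
\end{proof}

\subsection{The Variance}

It remains to pass from mixed derivatives to variance. We use Bessel's inequality, as in the bounds of Bhattacharyya \cite{Bhatt}.

\begin{proof}[Proof of \eqref{lower}]
Write $x=\sqrt{N^3/M}$, so that $1\le x\le N$. If $x<480$, it suffices to take the expected value as $\sigma$, which gives $V(N,M)\ge1/(4M)\ge1/(4N^3)$.

Suppose $x\ge480$ and choose
\[
r=\lfloor x/120\rfloor,\qquad l=\lfloor N/20\rfloor,\qquad n=\lfloor N/r\rfloor .
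\]
Then $4\le r\le l$, $2l\le N$, and $rn/2+7l\le17N/20\le N-2$. Take $Q$ from Lemma \ref{l:poly}, and $\sigma$, $v$, $\lambda$ from Lemma \ref{l:embed}. As $r\ge4$, the coefficient of $u^\tau$ in $\sigma(P_u,v)$ is $\lambda3^{-r}b_\tau$.

We have $P_u=(1+\sum_ku_k\varphi_k)P_0$, where $\varphi_k$ equals $1$ and $-1$ at the two states of the $k$-th pair, and $0$ elsewhere. Under $P_0$, these functions are centered and orthogonal, with $\Eb\varphi_k^2=1/(3l)$. The coefficient of $u^\tau$ in the likelihood ratio $\prod_{m=1}^M\big(1+\sum_ku_k\varphi_k(j^m)\big)$ is
\[
L_\tau=\sum_{\iota}\ \prod_{k\in\tau}\varphi_k\big(j^{\iota(k)}\big),
\]
where $\iota$ runs over the injections of $\tau$ into $\{1,\dots,M\}$. The products corresponding to different pairs $(\tau,\iota)$ are orthogonal under $P_0$. Hence the variables $L_\tau$ are centered and orthogonal, and $0<\Eb L_\tau^2\le(M/(3l))^r$.

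Let $Z=\varPsi_M(X_1,\dots,X_M)$. Its mean under $P_u$ is $\sigma(P_u,v)$. Comparing the coefficients of $u^\tau$, we get $\Eb[ZL_\tau]=\lambda3^{-r}b_\tau$ under $P_0$. By Bessel's inequality and \eqref{coef},
\[
\Var Z\ \ge\ \sum_\tau\frac{\big(\Eb[ZL_\tau]\big)^2}{\Eb L_\tau^2}
\ \ge\ \frac{\lambda^2}{24\,l^2}\Big(\frac{l\,n^2}{12\e M}\Big)^r .
\]
Finally, $l\ge N/40$ and $n\ge N/(2r)$, so
\[
\frac{l\,n^2}{12\e M}\ge\frac{x^2}{1920\,\e\,r^2}\ge\frac{7.5}{\e}>\e .
\]
Therefore $\Var Z\ge cN^{-18}\e^{r}$, and $r\ge x/120-1$ gives \eqref{lower}.
\end{proof}

\begin{remark}
The difficulty is not caused by strong risk aversion. Multiply the second term of \eqref{hard} by $\beta\in(0,1]$. By \eqref{lip}, every measure $\mu$ in the dual representation then satisfies $|\mu_j-P_j|\le\beta P_j$, so the distortion coefficient $\varkappa$ of \cite{KR,RY} is at most $\beta$. The variance bound just proved changes only by the factor $\beta^2$. Thus, for any fixed $\alpha$, the critical batch size keeps the order $N^3/\ln^2N$ under the convergence condition $\alpha\sqrt{1+\varkappa}<1$ of these papers.
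\end{remark}

\section{Conclusion}

For law invariant coherent mappings with an unbiased estimate from $N$ successors, we have shown the following:
\begin{itemize}\setlength{\itemsep}{0pt}
\item They are all mini-batch mappings if and only if $N\le3$;
\item Each is an affine combination of its own mini-batch versions, with universal coefficients;
\item Estimation to a fixed small error takes order $N^2$ successors in the worst case, and the mini-batch estimate attains this order;
\item Unbiased estimation to the same error takes order $N^3/\ln^2N$ successors.
\end{itemize}
The constants in the lower bound have not been optimized, and the sharp constant in the critical batch size remains open. Our results concern a fixed batch size, as in \cite{RY}. They do not bound the expected cost of estimates with a random batch size, such as the multilevel estimates used in \cite{LCDS}.

\begin{thebibliography}{99}\setlength{\itemsep}{0pt}

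\bibitem{ACJP} M.~Aichele, I.~Cialenco, D.~Jelito, and M.~Pitera. Coherent estimation of risk measures. arXiv:2510.05809, 2025.

\bibitem{ADEH} P.~Artzner, F.~Delbaen, J.-M.~Eber, and D.~Heath. Coherent measures of risk. \emph{Math. Finance}, 9:203--228, 1999.

\bibitem{BT} D.~Bartl and L.~Tangpi. Nonasymptotic convergence rates for the plug-in estimation of risk measures. \emph{Math. Oper. Res.}, 48, 2023.

\bibitem{Bhatt} A.~Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8:1--14, 1946.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{DR} D.~Dentcheva and A.~Ruszczy\'nski. Mini-batch risk forms. \emph{SIAM J. Optim.}, 33, 2023.

\bibitem{Halmos} P.~R.~Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 17:34--43, 1946.

\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

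\bibitem{Janson} S.~Janson. Tensor norms on ordered normed spaces, polarization constants, and exchangeable distributions. arXiv:1811.02450, 2018.

\bibitem{Kahane} J.-P.~Kahane. \emph{Some Random Series of Functions}. Cambridge University Press, 2nd edition, 1985.

\bibitem{Kania} T.~Kania. Coherent risk from finite models. arXiv:2602.00784, 2026.

\bibitem{Keilson} J.~Keilson. On global extrema for a class of symmetric functions. \emph{J. Math. Anal. Appl.}, 18:218--228, 1967.

\bibitem{Kellogg} O.~D.~Kellogg. On bounded polynomials in several variables. \emph{Math. Z.}, 27:55--64, 1928.

\bibitem{KR} \"U.~K\"ose and A.~Ruszczy\'nski. Risk-averse learning by temporal difference methods with Markov risk measures. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{LCDS} D.~Levy, Y.~Carmon, J.~C.~Duchi, and A.~Sidford. Large-scale methods for distributionally robust optimization. In \emph{Advances in Neural Information Processing Systems}, volume 33, 2020.

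\bibitem{PR} A.~Patel and A.~Ruszczy\'nski. Mini-batch risk-averse deep Q-learning: A robot navigation case study. arXiv:2609.07998, 2026.

\bibitem{PS} M.~Pitera and T.~Schmidt. Unbiased estimation of risk. arXiv:1603.02615, 2016.

\bibitem{Rus10} A.~Ruszczy\'nski. Risk-averse dynamic programming for Markov decision processes. \emph{Math. Program.}, 125:235--261, 2010.

\bibitem{RY} A.~Ruszczy\'nski and S.~Yang. Risk-averse control of Markov systems with value function learning. arXiv:2312.00946, 2023.

\bibitem{RZ} A.~Ruszczy\'nski and T.~Zhang. Reinforcement learning with Markov risk measures and multipattern risk approximation. arXiv:2605.00654, 2026.

\bibitem{SGO} W.~R.~Schucany, H.~L.~Gray, and D.~B.~Owen. On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.}, 66:524--533, 1971.

\bibitem{Zhandry} M.~Zhandry. How to construct quantum random functions. In \emph{Proc. 53rd IEEE Symposium on Foundations of Computer Science}, pages 679--687, 2012.

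\end{thebibliography}

\end{document}
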